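# How far can cross-conformal prediction be improved by combining p-values?

Claude

*Autonomous unpublished manuscript*

## Abstract

Gasparin and Ramdas (2025) observed that the $K$ p-values computed by cross-conformal prediction are exchangeable, and used this to shrink the prediction sets at no cost in guaranteed coverage. We prove a converse. Consider any monotone rule for combining the fold p-values, possibly randomized and dependent on their order. If it has miscoverage at most $\beta$ for all exchangeable data and all large sample sizes, then it has error at most $\beta/\gamma_K$ on every exchangeable vector of p-values. The best constant satisfies $\gamma_2=1$, $\gamma_K<1$ for $K\ge3$, and
$$\gamma_K=1-\Big(\frac{9}{8K}\Big)^{1/3}+o(K^{-1/3}).$$
If coverage is required only for iid data, the possible gain does not vanish as $K$ grows, but it never exceeds a factor of $2.456$. For multi-split conformal prediction we find the best factor for every $K$, and it converges to $2.4554\ldots$. One explicit rule is extremal in all three settings.

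## 1 Introduction

Cross-conformal prediction (Vovk, 2015) divides the data into $K$ folds, computes one conformal p-value from each fold, and averages them. The classical coverage guarantee, approximately $1-2\alpha$, treats these p-values as arbitrarily dependent (Vovk et al., 2018).

Gasparin and Ramdas (2025) proved that the fold p-values are exchangeable. Every combination rule for exchangeable p-values therefore gives a valid prediction set, and they obtained three sets contained in the usual one with the same guarantee.

The fold p-values have more structure than exchangeability. They share a test point and an algorithm, and their training sets overlap heavily. A rule designed for this structure might do much better than any rule justified by exchangeability alone. An example showing that one particular rule is tight cannot exclude this.

In this work we bound the possible gain for all monotone rules at once. For exchangeable data, the largest relative gain in miscoverage is zero with two folds, positive with three or more, and asymptotic to $(9/(8K))^{1/3}$. For iid data a constant factor can be gained, but never more than $2.456$.

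Section 2 gives the setup and related work, and Section 3 defines combination rules and their worst-case miscoverage. The results are stated in Section 4 and discussed in Section 5. Appendix A collects two known tools, and Appendix B contains the proofs.

## 2 Problem setup and related work

Let $Z_i=(X_i,Y_i)$, $i\in[n+1]$, be exchangeable observations in a standard Borel space, with $Z_{n+1}$ the test point. Let $n=Km$ with $K\ge2$. The folds $I_1,\dots,I_K$ form a uniformly random partition of $[n]$ into sets of size $m$, independent of the data, and $\mathcal D_{-k}=(Z_i:i\in[n]\setminus I_k)$.

A score $s(z;\mathcal D)$ is a measurable function that does not depend on the order of the points in $\mathcal D$. The fold p-values are
$$P_k(y)=\frac{1+\sum_{i\in I_k}\mathbb 1\{s((X_{n+1},y);\mathcal D_{-k})\le s(Z_i;\mathcal D_{-k})\}}{m+1}.\tag{1}$$
We write $P_k=P_k(Y_{n+1})$ and $\mathbf P=(P_1,\dots,P_K)$. Each $P_k$ is a p-value, meaning that $\mathbb P(P_k\le t)\le t$ for all $t\ge0$. The order statistics of a vector $\mathbf p$ are $p_{(1)}\le\dots\le p_{(K)}$.

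We also consider *multi-split* conformal prediction, in which $I_1,\dots,I_K$ are independent uniformly random $m$-subsets of $[n]$ (see Solari and Djordjilović, 2022). The p-values (1) are then iid conditionally on the data.

### 2.1 Related work

Twice the average of arbitrarily dependent p-values is a p-value (Rüschendorf, 1982; Vovk and Wang, 2020), and exchangeability does not lower this constant (Choi and Kim, 2023). Vovk et al. (2022) study admissible rules under arbitrary dependence, and Gasparin et al. (2025) improve such rules using order and randomization. The worst cases in these works are abstract joint distributions, which need not arise from (1).

Within conformal prediction, Barber et al. (2021) show that the factor two is asymptotically necessary for the jackknife+, where $K=n$. Gasparin (2026) extends the randomized improvements to that case. The closest precedent for our question is Mattner (2010), who found the optimal correction for a single order statistic of conditionally iid p-values and asked about other summaries. Theorem 4.4 gives the sharp comparison over all monotone summaries. We know of no earlier comparison of this kind for cross-conformal prediction.

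Some ingredients of the proofs are borrowed. Our iid examples use a sum of the training points modulo one, following similar devices in Barber et al. (2021) and Bian and Barber (2023). Kneser eigenvalues are used to study random matchings by Frankl and Kupavskii (2022). The upper bounds for exchangeable data rely on a structure theorem of Filmus (2016).

## 3 Combination rules for cross-conformal prediction

### 3.1 Rules and prediction sets

A *rule* is a measurable function $\varphi:[0,1]^K\to[0,1]$ that is nonincreasing in each coordinate. Given an independent uniform variable $U$, its prediction set is
$$\hat C_\varphi(X_{n+1})=\{y:\varphi(P_1(y),\dots,P_K(y))<U\},$$
and its miscoverage is $\mathbb E\varphi(\mathbf P)$.

Let $\bar p_\ell$ be the average of $p_1,\dots,p_\ell$. The three sets of Gasparin and Ramdas (2025), `e-mod-cross`, `u-mod-cross` and `eu-mod-cross`, correspond to
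$$\varphi^{\rm e}=\mathbb 1\{\min_\ell\bar p_\ell\le\alpha\},\qquad \varphi^{\rm u}=1\wedge(2-\bar p_K/\alpha)_+,\qquad \varphi^{\rm eu}=\varphi^{\rm e}\vee\big(1\wedge(2-p_1/\alpha)_+\big).$$

### 3.2 Worst-case miscoverage

The best guarantee that follows from exchangeability of the p-values alone is
$$\rho(\varphi)=\sup\{\mathbb E\varphi(\mathbf Q):\mathbf Q\text{ is an exchangeable vector of }K\text{ p-values}\}.$$
The three rules above satisfy $\rho(\varphi)\le2\alpha$.

We compare $\rho(\varphi)$ with the true worst case. Let $R_m^\bullet(\varphi)$ be the supremum of $\mathbb E\varphi(\mathbf P)$ over all scores and data distributions in one of three settings:

- $\bullet={\rm ex}$: cross-conformal prediction with exchangeable data;
- $\bullet={\rm iid}$: cross-conformal prediction with iid data;
- $\bullet={\rm ms}$: multi-split conformal prediction with exchangeable data.

In each setting $\mathbf P$ is exchangeable. For the first two, this is Proposition 4.1 of Gasparin and Ramdas (2025). Hence $R_m^\bullet(\varphi)\le\rho(\varphi)$.

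## 4 Limits on the improvement of cross-conformal prediction

### 4.1 An extremal rule

For $\alpha\in(0,1]$, define the *staircase rule*
$$\psi_\alpha(\mathbf p)=\mathbb 1\{p_{(j)}\le\alpha j/K\text{ for every }j\in[K]\}.$$
It rejects only if $p_1\le\alpha$, so $\rho(\psi_\alpha)\le\alpha$. Equality holds: with probability $\alpha$ take a random permutation of $(\alpha/K,2\alpha/K,\dots,\alpha)$, and otherwise take $(1,\dots,1)$. Put
$$\gamma_K^\bullet=\limsup_{m\to\infty}R_m^\bullet(\psi_1).$$

**Theorem 4.1.** *Fix $K$ and one of the three settings. There is a sequence $\delta_m\to0$, depending only on $K$, such that every rule satisfies*
$$R_m^\bullet(\psi_1)\,\rho(\varphi)-\delta_m\le R_m^\bullet(\varphi)\le\rho(\varphi).$$
*Consequently,*
$$\min_{\varphi:\,\rho(\varphi)>0}\ \limsup_{m\to\infty}\frac{R_m^\bullet(\varphi)}{\rho(\varphi)}=\gamma_K^\bullet .$$

**Remark 4.2.** Let $F$ be nondecreasing, and suppose that $F(\mathbf P)$ is a valid p-value in a given setting for all large $m$. Applying the theorem to $\mathbb 1\{F\le t\}$ shows that $F/\gamma_K^\bullet$ is valid for all exchangeable p-values. The set obtained from $F$ at level $\alpha$ is therefore already justified by exchangeability at level $\alpha/\gamma_K^\bullet$.

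### 4.2 Exchangeable data

**Theorem 4.3.** *We have $\gamma_2^{\rm ex}=1$, and $\gamma_K^{\rm ex}<1$ for every $K\ge3$. As $K\to\infty$,*
$$\gamma_K^{\rm ex}=1-\Big(\frac9{8K}\Big)^{1/3}+o(K^{-1/3}).$$
*Moreover, uniformly in $\alpha\in(0,1]$ and $m\ge K$,*
$$R_m^{\rm ex}(\psi_\alpha)\le\alpha\Big\{1-\Big(\frac9{8K}\Big)^{1/3}+o(K^{-1/3})\Big\}.\tag{2}$$

By (2), the largest possible gain is asymptotically attained by a deterministic rule at every nominal level.

The exponent comes from a birthday problem. To produce $j$ small p-values, an algorithm can select $j$ observations and give a small p-value whenever one of them is held out. This fails if two selected observations share a fold. Giving up with probability $\varepsilon$ lets the algorithm select $(1+\varepsilon)j$ observations, which provides a spare once $j\ge1/\varepsilon$. A collision before that point has probability of order $1/(K\varepsilon^2)$, and the two losses balance at $\varepsilon\asymp K^{-1/3}$. The main work is to show that no algorithm does better.

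### 4.3 Multi-split conformal prediction

Let $U_1,\dots,U_K$ be independent uniform variables, and define
$$\kappa_K=\max_{\lambda\ge1}\frac1\lambda\,\mathbb P\big(U_{(j)}\le\lambda j/K\text{ for all }j\big),\qquad \kappa=\max_{0<q<1}\frac{(1-q)^2}{\log(1/q)}=0.40726\ldots$$

**Theorem 4.4.** *For every $K\ge2$ we have $\gamma_K^{\rm ms}=\kappa_K\ge\kappa$. Moreover, $\kappa_K\to\kappa$.*

The upper bound uses only that the p-values are conditionally iid, so the result applies to repeated sample splitting in general. A rule with error at most $\beta$ for all conditionally iid p-values has error at most $\beta/\kappa_K<2.456\,\beta$ for all exchangeable p-values, and $1/\kappa_K$ cannot be lowered.

### 4.4 Independent and identically distributed data

**Theorem 4.5.** *For every $K\ge2$ we have $\gamma_K^{\rm iid}\ge\kappa_K$. On the other hand, uniformly in $\alpha\in(0,1]$,*
$$\limsup_{m\to\infty}R_m^{\rm iid}(\psi_\alpha)\le\alpha\big\{1-e^{-1}+\tfrac12e^{-1-2/e}+O(K^{-1/2})\big\}.$$
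*In particular, $0.407<\gamma_K^{\rm iid}<0.721$ for all large $K$.*

Thus the iid assumption is worth a constant factor for some rules. This does not happen for the three rules of Section 3.1.

**Proposition 4.6.** *For $\alpha\le1/2$ and $\varphi\in\{\varphi^{\rm e},\varphi^{\rm u},\varphi^{\rm eu}\}$,*
$$\liminf_{m\to\infty}R_m^{\rm iid}(\varphi)\ge2\alpha-\alpha/\sqrt K.$$

**Remark 4.7.** The lower bounds in Theorems 4.3–4.5 also hold with the lower limit in $m$ in place of the upper limit. All our examples can be realized with the residual score $|y-\hat\mu_{\mathcal D}(x)|$ and a deterministic, symmetric regression algorithm.

## 5 Discussion

Table 1 gives the largest factor by which a guarantee based on exchangeable p-values can overstate the worst-case miscoverage when the folds are large. Under the assumptions of Gasparin and Ramdas (2025), reducing the problem to exchangeable p-values loses nothing with two folds and a vanishing fraction with many folds.

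| Setting | For every $K$ | As $K\to\infty$ |
|---|---|---|
| Cross-conformal, exchangeable data | $<2.456$; equal to $1$ exactly when $K=2$ | $1+(9/(8K))^{1/3}+o(K^{-1/3})$ |
| Cross-conformal, iid data | $\le1/\kappa_K<2.456$ | between $1.38$ and $2.456$ |
| Multi-split | $1/\kappa_K$ | $2.4554\ldots$ |

*Table 1: The largest possible gain $1/\gamma_K^\bullet$.*

We have not determined the limiting constant for iid data, or the exact value of $\gamma_K^{\rm ex}$ for a fixed $K\ge3$. The results concern monotone rules that see only the fold p-values. Larger gains may be available to methods that use the scores themselves, or under assumptions on the algorithm.

## A Functions of a random fold

We use the standard spectral decomposition of the Johnson scheme (Godsil and Meagher, 2016, Chapter 6). A function $h$ on the $k$-subsets of $[n]$, $k\le n/2$, has an orthogonal decomposition $h=\sum_{d=0}^kh^{(d)}$ under the uniform measure. Here $h^{(0)}$ is the mean, and $h^{(0)}+h^{(1)}$ is the projection onto affine functions of the indicators $\mathbb 1\{u\in I\}$.

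Let $I,I'$ be uniformly random disjoint $k$-subsets, and let $G$ be a uniformly random superset of $I$ of size $l$. With $(a)_d$ denoting the falling factorial,
$$\operatorname{Cov}(h(I),h(I'))=\sum_{d\ge1}(-1)^d\frac{(k)_d}{(n-k)_d}\|h^{(d)}\|^2,\qquad \operatorname{Var}\mathbb E[h(I)\mid G]=\sum_{d\ge1}\frac{(k)_d(n-l)_d}{(l)_d(n-k)_d}\|h^{(d)}\|^2.\tag{3}$$

For $k=m$, put
$$w_1(h)=\|h^{(1)}\|^2,\qquad w_+(h)=\sum_{d\ge2}\|h^{(d)}\|^2,\qquad N=\sum_{i=1}^Kh(I_i).$$
We call $N$ the *count* of $h$. The coefficient in the first formula of (3) equals $-1/(K-1)$ for $d=1$ and has absolute value at most $(K-1)^{-d}$ in general. Hence, for $K\ge3$ and $|G|=gm$,
$$\tfrac34Kw_+\le\operatorname{Var}N\le2Kw_+,\qquad \operatorname{Var}\mathbb E[h(I)\mid G]\le w_1/g+w_+/g^2.\tag{4}$$

We also use the following case of Theorem 3.1 in Filmus (2016).

**Theorem A.1 (Filmus).** *There is a universal constant $C$ with the following property. Let $m\ge2$, and let $h$ be a $\{0,1\}$-valued function on the $m$-subsets of $[Km]$ with $w_+(h)\le\epsilon$. Then there is a set $S$ with $|S|\le\max\{1,CK\sqrt\epsilon\}$ such that $h$ or $1-h$ differs from $\mathbb 1\{I\cap S\ne\emptyset\}$ with probability at most $C\epsilon$.*

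## B Proofs of the results

### B.1 Proof of Theorem 4.1

A *labelling* consists of a data distribution and a function $\tau(z;\mathcal D)\in[K]$ that is symmetric in $\mathcal D$. It is *$\delta$-balanced* if, with probability at least $1-\delta$,
$$\frac1m\#\{i\in I_k:\tau(Z_i;\mathcal D_{-k})\le j\}\le\frac jK+\delta\quad\text{for all }j,k.\tag{5}$$
Put $T_k=\tau(Z_{n+1};\mathcal D_{-k})$. The labelling *succeeds* if $T_{(j)}\le j$ for all $j$.

**Lemma B.1.** *Suppose that one of the three settings admits a $\delta$-balanced labelling with success probability $\sigma$. Let $\eta=\delta+m^{-1/4}+m^{-1}$. Then every rule satisfies*
$$R_m^\bullet(\varphi)\ge\sigma\rho(\varphi)-\delta-Km^{-1/2}-K\eta.$$

*Proof.* Let $\mathbf Q$ be an exchangeable vector of p-values. We may assume that its marginals are uniform. Indeed, applying independent randomized probability integral transforms preserves exchangeability and can only decrease the coordinates.

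Set $\tilde Q_k=Q_k-\eta$ if $\min_lQ_l>\eta$, and $\tilde Q_k=1$ otherwise. Then $\mathbb P(\tilde Q_k\le t)\le t$. Attach an independent copy $\mathbf Q^i$ of $\mathbf Q$ to each $Z_i$. Take $(Z_i,\mathbf Q^i)$ as the new covariate and $0$ as the response, and use the residual score with
$$\hat\mu_{\mathcal D}(Z_i,\mathbf Q^i)=2-\tilde Q^i_{(\tau(Z_i;\mathcal D))}.$$
The new data are exchangeable, and they are iid if the original data are.

Condition on the original data, the folds and $\mathbf Q^{n+1}$, and put $t=\tilde Q^{n+1}_{(T_k)}$. The indicators in (1) are now independent. A point with label $j$ contributes an indicator with mean $a_j=\mathbb P(\tilde Q_{(j)}\le t)$. The $a_j$ are nonincreasing, and their average is $\mathbb P(\tilde Q_1\le t)\le t$. On the event (5), summation by parts shows that the average mean of the indicators is at most $t+\delta$. Chebyshev's inequality then gives $P_k\le t+\eta$ except with probability at most $m^{-1/2}$.

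Thus, outside an event of probability at most $\delta+Km^{-1/2}+K\eta$,
$$P_k\le Q^{n+1}_{(T_k)}\quad\text{for all }k.$$

Let $r_k$ be the rank of $T_k$, with ties broken at random. Since $(T_k)$ is exchangeable, $(r_k)$ is a uniform permutation independent of the success event. Hence $(Q^{n+1}_{(r_k)})_k$ has the law of $\mathbf Q$ and is independent of that event. On success, $T_k=T_{(r_k)}\le r_k$. Monotonicity of $\varphi$ gives
$$\mathbb E\varphi(\mathbf P)\ge\sigma\,\mathbb E\varphi(\mathbf Q)-\delta-Km^{-1/2}-K\eta.$$
Take the supremum over $\mathbf Q$. ∎

To prove the theorem, it remains to turn any data distribution and score into an $o(1)$-balanced labelling with success probability at least $\mathbb E\psi_1(\mathbf P)-o(1)$, with errors depending only on $K$ and $m$.

*Exchangeable data, including the multi-split setting.* Append the multiset of all $n+1$ observations to each observation. This preserves exchangeability, and $(z,\mathcal D_{-k})$ now determines the multiset of the $m+1$ held-out observations. Let $u(z;\mathcal D_{-k})$ be the fraction of them whose score is at least $s(z;\mathcal D_{-k})$, and put $\tau=\lceil Ku\rceil$. This labelling is $1/m$-balanced, and it succeeds exactly when $\psi_1(\mathbf P)=1$.

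*Iid data.* Let $u(z;\mathcal D)=\mathbb P(s(Z';\mathcal D)\ge s(z;\mathcal D))$, where only the fresh observation $Z'$ is random. For fixed $\mathcal D$, $u(Z';\mathcal D)$ is a p-value. Given $Z_{n+1}$ and $\mathcal D_{-k}$, the sum in (1) is binomial with parameters $m$ and $u(Z_{n+1};\mathcal D_{-k})$. Therefore
$$\mathbb P\big(u(Z_{n+1};\mathcal D_{-k})>P_k+m^{-1/4}\big)\le m^{-1/2}.\tag{6}$$
Let $\tau$ be the least $j\ge1$ with $u\le j/K+m^{-1/4}$. By Chebyshev's inequality, this labelling is $(2m^{-1/4}+K^2m^{-1/2})$-balanced. By (6), it succeeds with probability at least $\mathbb E\psi_1(\mathbf P)-Km^{-1/2}$.

This proves the inequality. The minimum is attained at $\psi_1$ because $\rho(\psi_1)=1$. ∎

### B.2 Proof of Theorem 4.3: the construction

Fix $\varepsilon\ge0$ and put $g(x)=1-(1-1/K)^x$. Define $b_j$ by $g(b_j)=(1+\varepsilon)j/K$ when $(1+\varepsilon)j<K$, and set $b_j=\infty$ otherwise.

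Give the $n+1$ observations distinct names through a uniformly random permutation of $[n+1]$. Independently, give each observation a uniformly ordered list of all the names, a uniform variable $V$, and a Bernoulli variable $B$ with mean $1/(1+\varepsilon)$. These data are exchangeable.

Let $r(z;\mathcal D)$ be the first position in the list of $z$ whose name is absent from $\mathcal D$. Set
$$\tau(z;\mathcal D)=\begin{cases}\min\{j:r(z;\mathcal D)\le b_j+V\},&B=1,\\ K,&B=0.\end{cases}$$

Given the names and the folds, the labels within a fold are iid. For $j<K$, the probability of a label at most $j$ converges, as $m\to\infty$, to
$$\frac{\mathbb E\,g(\lfloor b_j+V\rfloor)}{1+\varepsilon}\le\frac{g(b_j)}{1+\varepsilon}\le\frac jK .$$
The first inequality is Jensen's, since $\mathbb E\lfloor b+V\rfloor=b$. The labelling is therefore $o(1)$-balanced.

As $m\to\infty$, any fixed number of initial names in the test point's list fall into the folds like independent balls thrown uniformly into $K$ bins. The number of balls needed to occupy $j$ bins is
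$$W_j=j+\sum_{i=1}^{j-1}G_i,$$
where the $G_i$ are independent and $\mathbb P(G_i\ge a)=(i/K)^a$ for integers $a\ge0$. Lemma B.1 gives
$$\liminf_mR_m^{\rm ex}(\psi_1)\ge\frac{\mathbb P(W_j\le b_j+V\text{ for all }j)}{1+\varepsilon}.\tag{7}$$
For $K=2$ and $\varepsilon=0$, the right side is $1$. Thus $\gamma_2^{\rm ex}=1$.

Now let $K\to\infty$ with $\varepsilon=(3K)^{-1/3}$. We have $\mathbb EW_j=\sum_{i=0}^{j-1}K/(K-i)$ and $(1-1/K)^{K/(K-i)}\ge1-1/(K-i)$. Multiplying these inequalities gives $g(\mathbb EW_j)\le j/K$. Since $g$ is concave and $g(0)=0$,
$$b_j\ge(1+\varepsilon)\mathbb EW_j\ge\mathbb EW_j+\varepsilon j\ge j+\varepsilon j.$$
We bound the probability of a violation in (7) over three ranges of $j$. Below, $c$ and $C$ are positive absolute constants.

*Range $j\le K^{2/5}$.* The probability that $\sum_{i<K^{2/5}}G_i\ge2$ is at most $(\sum_{i<K^{2/5}}i/K)^2=O(K^{-2/5})$. Otherwise, a violation requires $G_i=1$ and $V<1-\varepsilon i$ for some $i$. This has probability at most
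$$\sum_i\frac iK(1-\varepsilon i)_+=\frac{1+o(1)}{6K\varepsilon^2}=(1+o(1))\frac\varepsilon2 .$$

*Range $K^{2/5}<j\le K/2$.* For $q=i/K\le1/2$ and $0\le t\le1/2$, the second derivative of $\log\mathbb Ee^{tG_i}$ is $qe^t/(1-qe^t)^2\le Cq$. Therefore
$$\mathbb P(W_j>\mathbb EW_j+\varepsilon j)\le\exp(-t\varepsilon j+Ct^2j^2/K).$$
With $t=\min\{1/2,\varepsilon K/(2Cj)\}$, this is at most $\exp(-cK^{1/15})$.

*Range $j>K/2$ with $b_j<\infty$.* After $\lfloor b_j\rfloor$ balls, the expected number of occupied bins is at least $(1+\varepsilon)j-1$. The occupancy indicators are negatively associated, so Hoeffding's inequality applies (Dubhashi and Ranjan, 1998). Fewer than $j$ bins are occupied with probability at most $\exp(-2(\varepsilon j-1)^2/K)\le\exp(-cK^{1/3})$.

Summing over $j$, the right side of (7) is at least
$$1-\tfrac32\varepsilon-o(\varepsilon)=1-(9/(8K))^{1/3}-o(K^{-1/3}).\qquad∎$$

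### B.3 Proof of Theorem 4.3: the upper bounds

The next two lemmas concern deterministic $\{0,1\}$-valued functions of a fold, so only the partition is random. Limits are taken along arbitrary sequences with $K\to\infty$ and $m\ge K$. Put $L=K^{1/3}$, and write $u\sim v$ if the indices $u$ and $v$ lie in the same fold.

**Lemma B.2.** *Let $j=\lfloor xL\rfloor$ for a fixed $x>0$, and suppose that the count $N$ of $h$ satisfies $\mathbb E|N-j|=O(1)$. Then $\mathbb E(N-j)^2=O(1)$. Moreover, there is a set $S$ of $(1-o(1))j$ indices such that, uniformly over distinct $u,v\in S$,*
$$\mathbb P(N<j\mid u\sim v)\ge\mathbb P(N\le j)-o(1).\tag{8}$$

*Proof.* Put $p=\mathbb Eh=(j+O(1))/K$.

*Step 1: $h$ is nearly affine.* Let $M=\lfloor K/2\rfloor$ and $G_t=I_{2t-1}\cup I_{2t}$ for $t\le M$. Given these unions, the sums $h(I_{2t-1})+h(I_{2t})$ are independent, with variances $\nu(G_t)\in[0,1]$, and any leftover fold is fixed. Put $\Sigma=\sum_t\nu(G_t)$. The law of total variance, (3) and (4) give
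$$\mathbb E\nu(G_1)\ge2(w_1+w_+)-\frac{2p}{K-1}-(2w_1+w_+)=w_+-\frac{2p}{K-1}.\tag{9}$$

Given the unions, $N$ has variance $\Sigma$ and fourth central moment at most $3\Sigma^2+4\Sigma$. When $\Sigma\ge1$, Hölder's inequality shows that its conditional mean absolute deviation is at least $\sqrt{\Sigma/7}$. That deviation is at most twice the conditional mean of $|N-j|$. Hence $\mathbb E\sqrt\Sigma=O(1)$.

By (3) with $k=2m$, the correlation of $\nu(G_1)$ and $\nu(G_2)$ is at most $2/(K-2)$. Thus $\operatorname{Var}\Sigma\le2\,\mathbb E\Sigma$. If $\mathbb E\Sigma\ge16$, Chebyshev's inequality gives $\Sigma\ge\mathbb E\Sigma/2$ with probability at least $1/2$. It follows that $\mathbb E\Sigma=O(1)$.

Now (9) gives $w_+=O(1/K)$, and (4) gives $\operatorname{Var}N=O(1)$. This proves the first claim.

*Step 2: choice of $S$.* Theorem A.1 provides a set $S_0$ of size $O(\sqrt K)$. Both $h$ and $\mathbb 1\{I\cap S_0\ne\emptyset\}$ have mean $o(1)$, so the alternative involving $1-h$ is impossible. These two functions therefore differ with probability $O(1/K)$, and comparing their means gives $|S_0|\ge j-O(1)$.

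Take $S_1\subseteq S_0$ of size $\min\{j,|S_0|\}$, and put $d_u=\mathbb P(h(I)=0\mid u\in I)$. Then
$$\sum_{u\in S_1}d_u=K\,\mathbb E\big[(1-h(I))|I\cap S_1|\big]\le K\,\mathbb P(h(I)=0,\ I\cap S_0\ne\emptyset)+K\,\mathbb E\binom{|I\cap S_1|}2=O(1).$$
Let $S=\{u\in S_1:d_u\le j^{-1/2}\}$. Its size is $j-O(\sqrt j)$.

*Step 3: a collision lowers the count.* Fix distinct $u,v\in S$. By symmetry of $N$ in the folds, we may replace conditioning on $u\sim v$ by conditioning on $\{u,v\in I_1\}$. Likewise, we may replace conditioning on its complement by conditioning on $\{u\in I_1,v\in I_2\}$.

Under both conditions, $(I_3,\dots,I_K)$ is uniform among sequences of disjoint $m$-sets avoiding $u$ and $v$. So $N'=\sum_{k\ge3}h(I_k)$ has the same law under both.

Under the second condition, $h(I_1)=h(I_2)=1$ except with probability $O(d_u+d_v)=o(1)$. Since $\mathbb P(u\sim v)=o(1)$, the common law satisfies
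$$\mathbb P(N'\le j-2)\ge\mathbb P(N\le j)-o(1).$$
Under the first condition, $h(I_2)=0$ except with probability $O(p)=o(1)$, and then $N\le N'+1$. This proves (8). ∎

**Lemma B.3.** *Fix $0=x_0<x_1<\dots<x_r$, and put $\lambda_t=(x_t^2-x_{t-1}^2)/2$ and $j_t=\lfloor x_tL\rfloor$. Suppose that $\eta=1-\sum_t\lambda_tx_t>0$. For any $r$ functions with counts $N_1,\dots,N_r$, let $f=\mathbb P(N_t<j_t\text{ for some }t)$. Then, uniformly over the functions,*
$$Lf+\sum_t\lambda_t(\mathbb EN_t-j_t)\ge x_r^2/2-o(1).\tag{10}$$

*Proof.* It suffices to consider sequences along which the left side is at most $x_r^2/2$. Put $e_t=\mathbb E(N_t-j_t)_+$. Since $\mathbb E(j_t-N_t)_+\le x_tLf$, the left side is at least $\eta Lf+\sum_t\lambda_te_t$. Thus $f=O(1/L)$ and $\mathbb E|N_t-j_t|=O(1)$, so Lemma B.2 applies to each function.

By the Cauchy–Schwarz inequality, $\mathbb E(j_t-N_t)_+=O(\sqrt f)=o(1)$. Hence
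$$\mathbb EN_t-j_t=e_t-o(1),\qquad \mathbb P(N_t\le j_t)\ge1-e_t .$$

Let $S_t$ be the sets from Lemma B.2, and let $S_0=\emptyset$. Successively choose disjoint collections $\Pi_t$ of pairs from $S_t$ with
$$|\Pi_t|=\binom{|S_t|}2-\binom{|S_{t-1}|}2=(\lambda_t+o(1))L^2.$$
This is possible because the earlier collections contain $\binom{|S_{t-1}|}2$ pairs in total.

We have $\mathbb P(u\sim v)=(m-1)/(n-1)=(1-o(1))/K$. For $\{u,v\}\in\Pi_t$, (8) shows that the event $\{u\sim v,\ N_t<j_t\}$ has probability at least $(1-e_t-o(1))/K$. Two distinct pairs both collide with probability $O(K^{-2})$. Bonferroni's inequality gives
$$f\ge\frac1L\Big(\sum_t\lambda_t(1-e_t)-o(1)\Big)-O(L^4/K^2).$$
Since $L^4/K^2=L^{-2}$ and $\sum_t\lambda_t=x_r^2/2$, this proves (10). ∎

*Proof of (2).* Condition on the data. Then $P_k$ is a function of $I_k$, and the function is the same for every $k$. Let $h_j(I_k)=\mathbb 1\{P_k\le\alpha j/K\}$, and let $\mu_j$ be the conditional mean of its count. Then $\mathbb E\mu_j\le\alpha j$. Write $\sigma=\mathbb E[\psi_\alpha(\mathbf P)\mid\text{data}]$.

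Put $q=\mu_K/K$ and $\mathcal G=\{q\ge1-K^{-1/2}\}$. Rejection requires the count of $h_K$ to equal $K$. By (4), this count has conditional variance at most $2Kq(1-q)$. Outside $\mathcal G$, Chebyshev's inequality therefore gives $\sigma\le2q/\sqrt K$. Together with Markov's inequality, this shows that
$$\mathbb P(\mathcal G)\le\alpha(1+O(K^{-1/2})),\qquad\mathbb E[\sigma;\mathcal G^c]\le2\alpha/\sqrt K.\tag{11}$$

Fix $x<3^{1/3}$. For a sufficiently fine grid with $x_r=x$, the sum $\sum_t\lambda_tx_t$ is close to $x^3/3<1$. Lemma B.3, applied to the functions $h_{j_t}$, gives
$$\sigma\le c_0+\frac1L\sum_t\lambda_t\mu_{j_t},\qquad c_0=1-\frac{x^2/2-o(1)}L-\frac1L\sum_t\lambda_tj_t .$$
Here $c_0$ is deterministic and lies in $(0,1)$ for large $K$. Integrating over $\mathcal G$ and using (11),
$$\mathbb E\psi_\alpha(\mathbf P)\le\alpha\Big\{1-\frac{x^2/2-o(1)}L+O(K^{-1/2})\Big\}.$$
Let $x\uparrow3^{1/3}$ and note that $3^{2/3}/2=(9/8)^{1/3}$. ∎

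*Proof that $\gamma_K^{\rm ex}<1$ for fixed $K\ge3$.* Take $\alpha=1$, and suppose that $\mathbb E\psi_1(\mathbf P)\to1$ along a sequence with $m\to\infty$. The count of $h_j$ has unconditional mean at most $j$ and is at least $j$ with probability tending to one. It therefore equals $j$ with probability tending to one.

We can thus fix a sequence of data sets for which the counts of $h_1$ and $h_2-h_1$ both equal $1$ with probability tending to one. Both functions are $\{0,1\}$-valued with mean tending to $1/K$, and (4) gives $w_+\to0$ for both.

By Theorem A.1, each agrees with probability $1-o(1)$ with a function of the form $0$, $1$, $\mathbb 1\{u\in I\}$ or $\mathbb 1\{u\notin I\}$. Since $K\ge3$, only the third form has the right mean. Hence $\mathbb E[h_1(h_2-h_1)]\ge K^{-2}-o(1)$. This is a contradiction, because the product is identically zero. ∎

### B.4 Proof of Theorem 4.4

*Lower bound.* Fix $\lambda\ge1$. Let the observations be iid, each carrying a uniform variable $\xi\in[0,1)$ and an independent Bernoulli variable $B$ with mean $1/\lambda$. Define
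$$\omega(z;\mathcal D)=\Big(\xi+\sum_{i\in\mathcal D}\xi_i\Big)\bmod1.\tag{12}$$
Set $\tau=\max\{1,\lceil K\omega/\lambda\rceil\}$ if $B=1$, and $\tau=K$ otherwise. Given $\mathcal D_{-k}$, the labels in fold $k$ are iid with $\mathbb P(\tau\le j)\le j/K$. The labelling is therefore $o(1)$-balanced.

Suppose that each $I_k$ contains an index belonging to no other $I_l$. This always holds for cross-conformal prediction, and it holds with probability tending to one for multi-split.

Put $\omega_k=\omega(Z_{n+1};\mathcal D_{-k})$. In an integer combination $\sum_lc_l\omega_l$, the variable $\xi_i$ at such an index has coefficient $\sum_lc_l-c_k$. These $K$ coefficients all vanish only if every $c_l$ is zero. Thus all nontrivial Fourier coefficients of the law of $(\omega_k)$ vanish, and the $\omega_k$ are independent uniforms.

Lemma B.1 with the optimal $\lambda$ now gives $\gamma_K^{\rm ms}\ge\kappa_K$ and $\gamma_K^{\rm iid}\ge\kappa_K$.

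*Upper bound.* Let $H(a)=\mathbb P(U_{(j)}\le a_j\text{ for all }j)$. The vector $(\log U_{(j)})_j$ has density $K!\exp(\sum_jx_j)$ on a convex set. The distribution function of a log-concave density is log-concave (Prékopa, 1973), so $x\mapsto\log H(e^{x_1},\dots,e^{x_K})$ is concave.

Put $F_j=\mathbb P(P_1\le j/K\mid\text{data})$. Then $\mathbb EF_j\le j/K$, and conditional independence gives $\sigma:=\mathbb E\psi_1(\mathbf P)=\mathbb EH(F)$. Assume $\sigma>0$, and let $\tilde{\mathbb E}$ denote expectation under the density $H(F)/\sigma$. Define
$$a_j=\exp\tilde{\mathbb E}\log F_j,\qquad z=\exp\tilde{\mathbb E}\log H(F).$$
The expectations are finite because $H(F)\le KF_j$ and $t\log t$ is bounded on $[0,1]$.

Concavity gives $H(a)\ge z$. Jensen's inequality gives
$$\frac{a_j}z\le\tilde{\mathbb E}\frac{F_j}{H(F)}\le\frac j{K\sigma},\qquad\frac1z\le\tilde{\mathbb E}\frac1{H(F)}\le\frac1\sigma .$$
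Thus $\lambda=z/\sigma$ is at least $1$, and $a_j\le\lambda j/K$. It follows that $\lambda\sigma=z\le H(a)\le\lambda\kappa_K$, so $\sigma\le\kappa_K$.

*The inequality $\kappa_K\ge\kappa$.* Fix $q\in(0,1)$ and let $\lambda=\log(1/q)/(1-q)$, so that $\lambda\ge2/(1+q)>1$. With $A(t)=\#\{k:U_k\le t\}$, the process
$$M(t)=q^{A(t)}\Big(\frac{1-qt}{1-t}\Big)^{K-A(t)},\qquad0\le t<1,$$
is a product of $K$ independent nonnegative martingales starting at $1$.

Suppose that $U_{(j)}>t=\lambda x$, where $x=j/K$. Then $t<1$ and $A(t)\le j-1$. By convexity,
$$\log\frac{1-qt}{1-t}=\int_{qt}^t\frac{dv}{1-v}\ge\frac{(1-q)t}{1-(1+q)t/2}\ge\frac{x\log(1/q)}{1-x}.$$
Consequently $M(t)\ge q^{j-1}q^{-j}=1/q$. By Ville's inequality, the probability that this happens for some $j$ is at most $q$. Hence $\kappa_K\ge(1-q)/\lambda$, and maximizing over $q$ gives $\kappa_K\ge\kappa$.

*The limit.* The maximizers defining $\kappa_K$ lie in $[1,1/\kappa]$. Consider a subsequence along which they converge to some $\lambda$. For fixed $J$, the probability of the first $J$ constraints converges to the probability that a rate-$\lambda$ Poisson process has at least $j$ points in $[0,j]$ for every $j\le J$.

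As $J\to\infty$, this decreases to the survival probability of a Poisson$(\lambda)$ branching process. That probability is $0$ if $\lambda=1$. Otherwise it is $1-q$, where $q\in(0,1)$ solves $q=e^{-\lambda(1-q)}$. Since $(1-q)/\lambda=(1-q)^2/\log(1/q)$, we obtain $\limsup_K\kappa_K\le\kappa$. ∎

### B.5 Proof of Theorem 4.5

The lower bound was proved in Section B.4. For the upper bound, we first show that there is an absolute constant $C$ such that, for $K\ge9$, every $\{0,1\}$-valued function $h$ with count $N$ and $\mu=\mathbb EN$ satisfies
$$\mathbb P(N\ge1)\le1-\frac2e+K\Big(\frac{\operatorname{Var}h}e+\frac{w_1(h)}2\Big)+\frac{C(1+\mu)}{\sqrt K}.\tag{13}$$

Note that $K\operatorname{Var}h=\mu-\mu^2/K$. If $3<\mu\le\sqrt K$, this is at least $2$, so the right side of (13) is at least $1$. The same conclusion holds for $\mu>\sqrt K$ when $C\ge1$. We may therefore assume $\mu\le3$.

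Arrange the folds into groups of $g=\lfloor\sqrt K\rfloor$. The leftover folds contribute at most $g\mu/K$ to $\mathbb P(N\ge1)$. Given the unions $G_t$ of the groups, the group counts are independent with means $y_t=g\,\mathbb E[h(I)\mid G_t]$. They all vanish with conditional probability at least
$$\prod_t(1-y_t)_+\ge\exp\Big(-\sum_ty_t\Big)-\frac12\sum_ty_t^2,$$
where we used $0\le e^{-y}-(1-y)_+\le y^2/2$. By (4),
$$\mathbb E\sum_ty_t^2\le g\mu^2/K+Kw_1+\mu/g.$$
Jensen's inequality gives $\mathbb P(N\ge1)\le1-e^{-\mu}+Kw_1/2+O(K^{-1/2})$. The tangent bound $1-e^{-\mu}\le1-2/e+\mu/e$ proves (13).

Now take iid data and the function $u$ from (6), and put
$$h(I)=\mathbb 1\big\{u\big(Z_{n+1};(Z_i)_{i\in[n]\setminus I}\big)\le\alpha/K+m^{-1/4}\big\}.$$
Averaging over the data, $\mathbb E\|h\|^2\le\alpha/K+m^{-1/4}$. By (6), rejection by $\psi_\alpha$ implies $N\ge1$, outside an event of probability at most $Km^{-1/2}$.

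Conditionally on $Z_{n+1}$, the Hoeffding decomposition of this symmetric function of $n-m$ iid observations gives
$$h(I)=\sum_{S\subseteq[n],\ |S|\le n-m}f_S\,\chi_S(I),\qquad\chi_S(I)=\mathbb 1\{S\cap I=\emptyset\}.$$
The random coefficients $f_S$ are mutually orthogonal and do not depend on $I$. Every quadratic form $\Lambda$ on functions of $I$ therefore satisfies
$$\mathbb E\Lambda(h)=\sum_S\mathbb E[f_S^2]\,\Lambda(\chi_S).\tag{14}$$

Let $d=|S|$ and $\pi=\|\chi_S\|^2\le e^{-d/K}$. Then $\operatorname{Var}\chi_S=\pi(1-\pi)$. By symmetry, the degree-one part of $\chi_S$ is a multiple of $|S\cap I|-d/K$. This variable has variance $d(K-1)(n-d)/(K^2(n-1))$, and its covariance with $\chi_S$ is $-\pi d/K$. Thus, uniformly in $d$ as $m\to\infty$,
$$\frac{w_1(\chi_S)}\pi=\frac{\pi d(n-1)}{(K-1)(n-d)}\le\frac K{K-1}\,\pi\log\frac1\pi+o(1).$$
For $d\le\sqrt n$, the inequality follows from $d\le K\log(1/\pi)$. For larger $d$, the left side tends to zero because $n-d\ge m$ and $\pi\le e^{-d/K}$.

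Elementary calculus gives
$$\max_{0<\pi\le1}\Big\{\frac{1-\pi}e+\frac\pi2\log\frac1\pi\Big\}=e^{-1}+\tfrac12e^{-1-2/e}.$$
Applying (14) to the variance, to $w_1$ and to the squared norm, we obtain
$$K\,\mathbb E\Big[\frac{\operatorname{Var}h}e+\frac{w_1(h)}2\Big]\le\alpha\big\{e^{-1}+\tfrac12e^{-1-2/e}+O(1/K)\big\}+o(1).$$
The last term tends to zero as $m\to\infty$, uniformly over distributions and scores. Integrating (13) over the event $\mathcal G$ and using (11) completes the proof. ∎

### B.6 Proof of Proposition 4.6

Fix $c\in(0,1)$. Let each iid observation carry independent uniforms $\xi$ and $\Delta$, and an independent Bernoulli variable $B$ with mean $2\alpha c$. With $\omega$ as in (12), put $\zeta=1$ if $\omega<1/2$ and $\zeta=-1$ otherwise. Use the score $2-v$, where $v=\alpha(1+\zeta\Delta)$ if $B=1$ and $v=2$ otherwise.

Given a training set, the calibration values of $v$ are iid with distribution function $ct$ for $t\in[0,2\alpha]$. On the event that the test point has $B=1$,
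$$P_k-c\alpha(1+\zeta_k\Delta)\to0\quad\text{in probability}.$$
Here $\Delta$ belongs to the test point, and $\zeta_1,\dots,\zeta_K$ are independent fair signs by Section B.4. Put $S_\ell=\zeta_1+\dots+\zeta_\ell$.

In the limit, $\varphi^{\rm e}$ rejects whenever some $S_\ell\le0$. By the ballot theorem, the complementary event has probability
$$\mathbb E(S_K)_+/K\le1/(2\sqrt K).$$
Also $\varphi^{\rm eu}\ge\varphi^{\rm e}$, and the limiting value of $\varphi^{\rm u}$ is at least $1-(S_K)_+/K$. All three rules therefore have limiting miscoverage at least $2\alpha c\,(1-1/(2\sqrt K))$. Let $c\uparrow1$. ∎
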